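\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frh}{\mathfrak{h}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{A single training run provably learns continuous symmetries\\ through data augmentation}
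\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation is known to give an exactly equivariant model when one averages infinitely many independent training runs, started from an invariant distribution. We prove that for connected compact groups, one run is enough. The average of the predictions along a single bounded trajectory becomes exactly equivariant, on all inputs and from every initialization. The networks have finite width and any depth, the steps are discrete, and no noise is added to the weights. For invariant tasks and analytic networks that begin with two dense layers, this holds for plain SGD with weight decay and almost every sequence of step sizes. With restarted momentum and input jitter, it holds for every analytic architecture compatible with the group, and also for equivariant tasks. The latter statement fails for every disconnected group. We also prove a polynomial rate near a non-degenerate orbit of minima.
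\end{abstract}

\section{Introduction}
Suppose that we want to predict the energy of a molecule and the forces on its atoms. Rotating the molecule leaves the energy unchanged and rotates the forces. We can build this into the architecture, or we can take an ordinary network and rotate each training example at random. The second option is simple and popular, but it is not clear what it guarantees. The trained network may settle on a preferred orientation, and nothing obviously controls it far from the training data.

Gerken and Kessel \cite{GK} found that a guarantee can be recovered by ensembling. Nordenfors and Flinth \cite{NF} proved this for finite networks, general architectures and stochastic gradient descent (SGD): if the initial weights have an invariant distribution, then the mean over infinitely many independent runs is equivariant. In these results, the symmetry is present at initialization, and augmentation preserves it. They do not apply to a single run, nor to runs that start from a common pretrained model.

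This article shows that random augmentation also \emph{creates} symmetry. When the group is connected, one trajectory visits all orientations equally often, wherever it starts. The ensemble of \cite{GK,NF} can therefore be collected from the checkpoints of one run.

\subsection{Literature review}
Guarantees for a single model have so far needed a symmetric starting point, an infinite-width limit or a special model class. The equivariant weights form an invariant set for augmented gradient flow, but this set can be unstable \cite{NOF}. An invariance result for variational Bayesian networks is given in \cite{DFG}. Shallow networks in the mean-field limit are treated in \cite{MF}, and polynomial models augmented with a quadrature rule in \cite{KOS}. Full augmentation can even create conservation laws, which retain information on the initial orientation forever \cite{GSF}.

The work closest in aim to ours is that of Huang, Flinth and Gerken \cite{HFG}, who also replace the ensemble by an average along one run. They average weights, and bound the resulting improvement in equivariance. Their theory concerns finite groups. It assumes that training is near an equivariant minimum, and it uses an Ornstein--Uhlenbeck approximation and the infinite-width limit. We average predictions, as in the snapshot ensembles of \cite{Snap}, and obtain exact equivariance without these assumptions.

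Our question concerns the stationary measures of SGD. If there were only one, it would be invariant for trivial reasons. The long-run theory in \cite{AIMM} assumes non-degenerate noise. However, the noise of a neural network is degenerate and leaves many subspaces invariant \cite{CKYG}, so we must treat every stationary measure, however singular. Noise-driven motion along manifolds of minima is studied in \cite{Kat,LWA}, and along symmetries of the parametrization in \cite{PK,ZWLW}.

Several of our tools have classical origins. The absence of continuous symmetry breaking is the theme of the Mermin--Wagner theorem \cite{MW}, and comparing an extremal state with a rotated copy is the idea of Pfister's proof \cite{Pf}. The maximal rank argument comes from control theory \cite{Kre,JS}. The treatment of momentum is inspired by the duality between controllability and observability for Hamiltonian systems \cite{vdS}, and by \cite{LM}.

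\subsection{Contribution}
We prove that the stationary measures of augmented SGD cannot break a continuous symmetry, in the two settings below. Neither result assumes anything about the loss landscape, the rank of the gradient noise or the initialization.

\paragraph{Plain SGD} Consider an invariant task and a network that starts with two dense layers, followed by an arbitrary analytic map. Train it by SGD with weight decay, with step sizes drawn from any density, however concentrated. Then every compactly supported stationary distribution \emph{of the weights} is invariant (Theorem \ref{thm:sgd}). For $\tanh$ classifiers of any size, on any finite dataset, the checkpoint average of one run almost surely becomes invariant on the whole input space (Corollary \ref{cor:tanh}).

\paragraph{General architectures} With momentum that is occasionally restarted, and arbitrarily small input jitter, no special layers are needed (Theorem \ref{thm:main}). The result covers all analytic architectures that satisfy the invariance criterion of \cite{NF}, and it covers equivariant outputs. Its core is a fact unrelated to symmetry: every infinitesimal change of the weights can be reproduced by changing the training history, up to a change that no future loss can detect.

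\paragraph{Finite runs} Near a non-degenerate orbit of minima, $T$ steps of size $\gamma$ bring the checkpoint average within $O(\sqrt\gamma+1/(\gamma\sqrt T))$ of the group average of the minimizer (Proposition \ref{prop:rate}). This part uses standard methods. It shows that the symmetry appears in polynomial time, long before the run leaves its basin.

\paragraph{Sharpness} The guarantee for general architectures holds if and only if the group is connected. Moreover, full augmentation can fail on a task where random augmentation succeeds (Section \ref{sec:counter}). The ensemble theory sees neither distinction.

\paragraph{Limitations} The two main theorems are asymptotic and give no rate. They concern the average of the checkpoints, which individually need not be equivariant. In general they apply on the event that the run stays bounded. Analyticity excludes ReLU, and batches are drawn with replacement, as in \cite{NF}. We do not know whether the main theorems hold for exactly constant step sizes, or whether the restarts can be removed.

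\paragraph{Paper outline} Section \ref{sec:prel} fixes the setting and reduces the problem to stationary measures. Section \ref{sec:reach} gives a geometric criterion for their invariance. Section \ref{sec:main} verifies it for the two algorithms and proves the rate. Section \ref{sec:counter} contains the counterexamples.

\section{Preliminaries}\label{sec:prel}
Let $X$, $Y$ and $\Theta$ be Euclidean spaces of inputs, outputs and weights, and let $\Phi_\theta:X\to Y$ be a network with loss function $\ell$. A compact Lie group $G$, with Lie algebra $\frg$, acts orthogonally on all three spaces. We write the actions as $gx$ and $g\theta$. Elements $\xi\in\frg$ act as skew-symmetric matrices. The orthogonal projection onto a subspace $E$ is denoted $\Pi_E$.

\begin{assumption}\label{ass:sym}
For all $g\in G$, we have $\Phi_{g\theta}(gx)=g\Phi_\theta(x)$ and $\ell(gy',gy)=\ell(y',y)$.
\end{assumption}

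This does not say that any $\Phi_\theta$ is equivariant. It says that a transformed network belongs to the same architecture.

\begin{example}[Invariant architecture spaces]
If the first layer is $x\mapsto Wx$ and $G$ acts trivially on $Y$, let $g$ replace $W$ by $Wg^{-1}$. More generally, take an invariant architecture space with equivariant non-linearities, in the sense of \cite{NF}, and let $\Theta$ be its tangent space at an equivariant base point. The first identity is then the lemma on joint transformations in \cite{NF}. This includes PointNets and transformers that read and write vectors through trainable dense layers.
\end{example}

\begin{assumption}\label{ass:an}
The maps $(\theta,x)\mapsto\Phi_\theta(x)$ and $(\theta,x)\mapsto\ell(\Phi_\theta(x),y)$, for each label $y$, are real analytic.
\end{assumption}

This allows $\tanh$, GELU, softmax attention, and layer normalization with the usual positive offset. We will often use that an analytic function on a connected manifold either vanishes identically or has a closed zero set of measure zero.

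\begin{assumption}\label{ass:conn}
The group $G$ is connected.
\end{assumption}

The three assumptions are in force unless we state otherwise.

\subsection{Training algorithms}
Fix a finite dataset $(x_i,y_i)_i$, a batch size and a weight decay $\lambda\ge0$. A random sample is
\[
z=\big(g(x_i+\varepsilon),\,gy_i\big),
\]
where $i$ is uniform and $g$ is Haar distributed and independent of $(i,\varepsilon)$. Either $\varepsilon=0$, or $\varepsilon$ has a density on $X$, which may depend on $i$. In the second case we speak of \emph{jitter}. A sample is \emph{admissible} if it has the above form for some $i$ and $g$ and, in the case of jitter, some $\varepsilon\in X$. For $z=(x,y)$, put
\[
\ell_z(\theta)=\ell(\Phi_\theta(x),y),\qquad f_z(\theta)=\ell_z(\theta)+\tfrac\lambda2|\theta|^2 .
\]
Assumption \ref{ass:sym} gives
\begin{equation}\label{eq:cov}
f_{gz}(\theta)=f_z(g^{-1}\theta),\qquad \nabla f_{gz}(\theta)=g\nabla f_z(g^{-1}\theta).
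\end{equation}
In particular, the loss is jointly analytic in $(\theta,g,\varepsilon)$.

\begin{definition}[Cycles and runs]\label{def:run}
Fix $\beta\in[0,1)$. In a \emph{cycle} started at $\theta$, we draw a length $n\geq1$ from a fixed distribution, and then positive step sizes $(\gamma_0,\dots,\gamma_{n-1})$ from a fixed density on $\R^n$. Independently, we draw $n$ batches of i.i.d.\ samples, and let $f_t$ be the mean of $f_z$ over batch $t$. Starting from $\theta^0=\theta$ and $m^0=0$, we iterate
\begin{equation}\label{eq:hb}
m^{t+1}=\beta m^t-\gamma_t\nabla f_t(\theta^t),\qquad \theta^{t+1}=\theta^t+m^{t+1},
\end{equation}
and return $\theta^n$. A \emph{run} is the sequence of checkpoints $\theta_0,\theta_1,\dots$ produced by independent cycles.
\end{definition}

\begin{example}[Plain SGD]
If $n=1$ always, the run is mini-batch SGD with i.i.d.\ step sizes. They may for instance be uniform on $[\gamma,1.001\gamma]$. By Fubini's theorem, an almost sure statement about the run then holds for almost every deterministic schedule in that interval.
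\end{example}

\begin{example}[Restarted momentum]
If $n$ is geometric, we get heavy-ball SGD in which the momentum is reset with a fixed probability after each step. This probability may be arbitrarily small.
\end{example}

The run is a Markov chain, whose transition operator we call $P$. By dominated convergence, $P$ preserves the bounded continuous functions. By \eqref{eq:cov} and the invariance of the Haar measure,
\begin{equation}\label{eq:P}
P(\psi\circ g)=(P\psi)\circ g .
\end{equation}
This is the equivariance of the update that underlies \cite{NF}.

\subsection{Checkpoint ensembles}
The \emph{checkpoint ensemble} of a run is
\[
\overline\Phi_T(x)=\frac1T\sum_{t<T}\Phi_{\theta_t}(x).
\]

\begin{definition}[Learning equivariance]
A single run \emph{learns equivariance} if the following holds for every $\theta_0\in\Theta$. Almost surely on the event $\sup_t|\theta_t|<\infty$, we have for all compact $K\subset X$ that
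\[
\lim_{T\to\infty}\ \sup_{g\in G,\,x\in K}\big|\overline\Phi_T(gx)-g\overline\Phi_T(x)\big|=0 .
\]
\end{definition}

A probability measure $\mu$ is \emph{stationary} if $\mu P=\mu$. We write $\mu(\psi)=\int\psi\,\dd\mu$.

\begin{lemma}[From stationary measures to single runs]\label{lem:path}
Suppose that $\int\Phi_\theta\,\dd\mu(\theta)$ is equivariant for every compactly supported stationary $\mu$. Then a single run learns equivariance.
\end{lemma}
\begin{proof}
Let $\mu_T=T^{-1}\sum_{t<T}\delta_{\theta_t}$. For $\psi\in C_c(\Theta)$, the variables $\psi(\theta_{t+1})-P\psi(\theta_t)$ are bounded martingale differences. Hence $\mu_T(\psi-P\psi)\to0$ almost surely, simultaneously for a countable dense set of $\psi$. If the run is bounded, every subsequence of $(\mu_T)$ therefore has a further subsequence that converges weakly to a compactly supported stationary $\mu$. Along it, $\overline\Phi_T\to\int\Phi_\theta\,\dd\mu$, and the convergence is locally uniform by equicontinuity.
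\end{proof}

We will use two standard facts on Markov chains. First, every stationary measure is a mixture of ergodic ones, almost all of which have compact support if the mixture has. Second, by Birkhoff's theorem, an ergodic $\mu$ gives full measure to its \emph{basin}
\[
\calB_\mu=\Big\{\theta:\ \frac1T\sum_{t<T}P^t(\theta,\cdot)\to\mu\text{ weakly}\Big\}.
\]
By \eqref{eq:P}, the group permutes the ergodic measures. Our task is to show that this permutation has no visible effect.

\section{The reachability formalism}\label{sec:reach}
We separate the randomness into a discrete and a continuous part. A \emph{word} $w$ lists the lengths of finitely many consecutive cycles and the data indices used in them. We only consider words of positive probability. The remaining variables are the step sizes, group elements and jitters. We let them range over all of $\R$, $G$ and $X$, so that they form a connected analytic Riemannian manifold $\Omega_w$. Training along $w$ is an analytic map
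\[
F_w:\Theta\times\Omega_w\to\Theta .
\]
Conditionally on $w$, the actual variable $\omega\in\Omega_w$ has a density. If all step sizes in $\omega$ are zero, then $F_w(\cdot,\omega)$ is the identity. The algorithm never uses such steps, but analyticity lets us draw conclusions from them.

Fix $\theta_0$ and write $\Psi_w=F_w(\theta_0,\cdot)$. Let $r$ be the largest rank of $\dd\Psi_w(\omega)$ over all $w$ and $\omega$.

\begin{definition}[Maximal words and plaques]
A word $w$ is \emph{maximal} if the set $\Omega_w^*$ on which $\dd\Psi_w$ has rank $r$ is non-empty. By the constant rank theorem, each $\omega\in\Omega_w^*$ has arbitrarily small neighborhoods that $\Psi_w$ maps onto an $r$-dimensional analytic submanifold $M\subset\Theta$. We call $M$ a \emph{plaque} at $\omega$.
\end{definition}

For a maximal word, $\Omega_w^*$ is open and has full measure. Concatenating a maximal word with other words keeps it maximal, since the new step sizes can be set to zero.

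\begin{lemma}[Small steps do not leave a plaque]\label{lem:plaque}
Let $M$ be a plaque, $\theta\in M$, and $w'$ a word. Let $\omega_0'\in\Omega_{w'}$ have all step sizes zero. Then $F_{w'}(\theta',\omega')\in M$ for all $(\theta',\omega')\in M\times\Omega_{w'}$ close to $(\theta,\omega_0')$.
\end{lemma}
\begin{proof}
Let $M$ come from the word $w$. The restriction of $F_{w'}$ to $M\times\Omega_{w'}$ has rank at most $r$, since otherwise $\Psi_{ww'}$ would somewhere have rank above $r$. On $M\times\{\omega_0'\}$ it is the inclusion of $M$. It therefore has constant rank $r$ near $(\theta,\omega_0')$, and maps a neighborhood of this point onto an $r$-dimensional submanifold $M'$. Now $M'$ contains a neighborhood of $\theta$ in $M$, which is open in $M'$ because the dimensions agree. The claim follows by continuity.
\end{proof}

\subsection{The tangency criterion}
Some features of the weights may be frozen without affecting any prediction. We allow for this as follows.

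\begin{definition}[Observables]
Let $\calO$ be a set of analytic functions on $\Theta$. Write $\theta\sim\theta'$ if $h(\theta)=h(\theta')$ for all $h\in\calO$. We call $\calO$ a \emph{system of observables} if it is closed under $h\mapsto h\circ g$ for $g\in G$, and if $\theta\sim\theta'$ implies $F_w(\theta,\omega)\sim F_w(\theta',\omega)$ for all $w$ and $\omega$. A continuous function is \emph{$\calO$-determined} if it is constant on the classes of $\sim$.
\end{definition}

\begin{theorem}[Tangency implies invariance]\label{thm:crit}
Let $\calO$ be a system of observables and $\mu$ an ergodic stationary measure with compact support. Suppose that for $\mu$-almost every $\theta_0$, there are a maximal word $w$ and an open set $\Omega'\subset\Omega_w^*$ of full measure such that
\begin{equation}\label{eq:crit}
\sprod{\nabla h(\theta),\ \xi\theta-\Pi_{T_\theta M}\xi\theta}=0\qquad\text{for all }h\in\calO,\ \xi\in\frg,\ \omega\in\Omega'.
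\end{equation}
Here $\theta=\Psi_w(\omega)$ and $M$ is a plaque at $\omega$. Then $\mu(\psi\circ g)=\mu(\psi)$ for all $g\in G$ and all $\calO$-determined $\psi$.
\end{theorem}
\begin{proof}
By truncation, it suffices to treat bounded $\psi$. By stationarity, we can choose $\theta_0$ as in the hypothesis such that $P^t(\theta_0,\calB_\mu)=1$ for all $t$. The word $w$ has positive probability and $\omega$ has a density. Hence $\Omega'\cap\Psi_w^{-1}(\calB_\mu)$ contains a compact set $K$ of positive volume.

Fix $\xi\in\frg$. Since the rank is constant on $\Omega'$, the pseudoinverse defines a smooth vector field $(\dd\Psi_w)^+\xi\Psi_w$ there. Let $\phi_s$ be its local flow. For $\omega\in K$ and small $|s|$, the curve $\theta(s)=\Psi_w(\phi_s\omega)$ has velocity $\Pi_{T_{\theta(s)}M}\,\xi\theta(s)$. For $h\in\calO$, we apply \eqref{eq:crit} to $h\circ e^{-s\xi}$ and get
\[
\frac{\dd}{\dd s}h\big(e^{-s\xi}\theta(s)\big)=\sprod{\nabla(h\circ e^{-s\xi})(\theta(s)),\ \dot\theta(s)-\xi\theta(s)}=0 .
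\]
Thus $\Psi_w(\phi_s\omega)\sim e^{s\xi}\Psi_w(\omega)$.

As $s\to0$, the set $\phi_s(K)$ lies in arbitrarily small neighborhoods of $K$, and its volume tends to that of $K$. So it meets $K$ for all small $|s|$. For each such $s$, we obtain $\theta,\theta'\in\calB_\mu$ with $\theta'\sim e^{s\xi}\theta$. If $\psi$ is $\calO$-determined, then so is $P^t\psi$, and \eqref{eq:P} gives
\[
P^t\psi(\theta')=P^t\psi(e^{s\xi}\theta)=P^t(\psi\circ e^{s\xi})(\theta).
\]
Averaging over $t$ yields $\mu(\psi)=\mu(\psi\circ e^{s\xi})$.

The elements $g$ for which the conclusion holds for all $\calO$-determined $\psi$ form a subgroup. We have shown that it contains every one-parameter subgroup. Since $G$ is connected, it is all of $G$.
\end{proof}

Condition \eqref{eq:crit} holds if $\xi\theta$ is tangent to $M$, and also if every $\nabla h(\theta)$ is tangent to $M$. We will prove the former for plain SGD and the latter for momentum.

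\section{Equivariance of a single augmented run}\label{sec:main}

\subsection{Stochastic gradient descent}\label{sec:sgd}
In this subsection we use plain SGD without jitter, and $G$ acts trivially on $Y$. The network is
\begin{equation}\label{eq:dense}
\Phi_\theta(x)=N_v\big(U\sigma(Wx)+b\big),\qquad \theta=(W,U,b,v),\qquad g\theta=(Wg^{-1},U,b,v).
\end{equation}
Here $W$, $U$ and $b$ are unconstrained and of any size. The activation $\sigma$ is a non-constant analytic function applied entrywise. The remaining layers $N$ form an arbitrary map that is analytic in its input and its weights $v$. A bias in the first layer is included by appending to $x$ a coordinate equal to one, on which $G$ acts trivially.

We identify a matrix $A$ of the same size as $W$ with $(A,0,0,0)\in\Theta$, so that $\xi\theta=-W\xi$. We call an index $i$ \emph{active} at $\theta$ if $\nabla_b\ell_{(gx_i,y_i)}(\theta)\neq0$ for some $g$. This is an open condition on $\theta$.

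Rotating a sample changes the gradient in every layer. The next lemma uses the step size to extract from this change a vector that only involves the first layer.

\begin{lemma}[Plaques contain rank-one shears]\label{lem:shear}
Let $M$ be a plaque, and let $i$ be active at $\theta\in M$. Then $W\xi xx^\top\in T_\theta M$ for all $x\in Gx_i$ and $\xi\in\frg$.
\end{lemma}
\begin{proof}
We may assume $x_i\ne0$. Write $z=(x,y_i)$, $H=\nabla^2\ell_z(\theta)$ and $\zeta=\nabla_b\ell_z(\theta)$. If $\sigma'((Wx)_j)$ vanishes on the whole orbit $Gx_i$, then $(Wx)_j$ is constant there, because the orbit is connected and the zeros of $\sigma'$ are isolated. In that case $(W\xi x)_j=0$. By analyticity, a dense set of $x\in Gx_i$ therefore satisfies
\begin{equation}\label{eq:generic}
\zeta\neq0,\qquad\text{and for each $j$,}\quad \sigma'((Wx)_j)\neq0\ \text{ or }\ (W\xi x)_j=0 .
\end{equation}
By continuity, it suffices to treat such $x$.

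Take a batch consisting of copies of $e^{s\xi}z$. By Lemma \ref{lem:plaque}, the map $\theta'\mapsto\theta'-\gamma\nabla f_{e^{s\xi}z}(\theta')$ sends a neighborhood of $\theta$ in $M$ into $M$ when $\gamma$ and $s$ are small. At $s=0$, the tangent space of $M$ at the image of $\theta$ is thus $(I-\gamma(H+\lambda I))T_\theta M$. It contains the derivative with respect to $s$. By \eqref{eq:cov}, this derivative is $-\gamma\kappa$, where
\[
\kappa=\xi\nabla\ell_z(\theta)-H\xi\theta .
\]
Hence $(I-\gamma(H+\lambda I))^{-1}\kappa\in T_\theta M$ for all small $\gamma\neq0$. Expanding in powers of $\gamma$ shows that
\begin{equation}\label{eq:krylov}
Q(H)\kappa\in T_\theta M\qquad\text{for every polynomial }Q .
\end{equation}

Since $\ell_z$ depends on $W$ only through $Wx$, every matrix $A$ with $Ax=0$ lies in $\ker H$. The gradient $\nabla_W\ell_z$ has the form $dx^\top$ for a vector $d$. So $\xi\nabla\ell_z=-dx^\top\xi$, which lies in $\ker H$ because $x^\top\xi x=0$. Put $A_0=W\xi xx^\top/|x|^2$. Then $\xi\theta+A_0$ also annihilates $x$, and therefore
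\begin{equation}\label{eq:kappa}
\kappa\in HA_0+\ker H .
\end{equation}

We claim that $A_0\perp\ker H$. Let $\Delta\in\ker H$ have first component $\Delta_W$. The derivative of $\nabla\ell_z$ in the direction $\Delta$ is zero. Apply this to the two components $\nabla_b\ell_z=\zeta$ and $\nabla_U\ell_z=\zeta\,\sigma(Wx)^\top$. Since $\zeta\ne0$, we get $\sigma'((Wx)_j)(\Delta_Wx)_j=0$ for all $j$. By \eqref{eq:generic},
\[
|x|^2\sprod{A_0,\Delta}=\sum_j(W\xi x)_j(\Delta_Wx)_j=0,
\]
which proves the claim.

Finally, choose $Q$ with $Q(0)=0$ and $Q(\eta)=1/\eta$ for each non-zero eigenvalue $\eta$ of $H$. As $H$ is symmetric, the claim and \eqref{eq:kappa} give $Q(H)\kappa=A_0$. Now apply \eqref{eq:krylov}.
\end{proof}

\begin{lemma}[Shears generate the rotation]\label{lem:lie}
Let $J$ be a set of indices, $E=\spn\bigcup_{i\in J}Gx_i$ and $\xi\in\frg$. If a Lie algebra $\frm$ of matrices contains $\xi xx^\top$ for all $x\in\bigcup_{i\in J}Gx_i$, then it contains $\xi\Pi_E$.
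\end{lemma}
\begin{proof}
Let $S=\{x:\xi xx^\top\in\frm\}$. Skew-symmetry of $\xi$ gives
\[
[\xi xx^\top,\ \xi x'x'^\top]=\sprod{x,\xi x'}\;\xi(xx'^\top+x'x^\top).
\]
Let $C,C'\subset S$ be orbits or linear subspaces, and suppose that $\sprod{x,\xi x'}$ does not vanish identically on $C\times C'$. It is then non-zero on a dense subset. By continuity and bilinearity,
\begin{equation}\label{eq:cross}
\xi(xx'^\top+x'x^\top)\in\frm\qquad\text{for all }x\in\spn C,\ x'\in\spn C'.
\end{equation}

Each subspace $E_i=\spn Gx_i$ is $\xi$-invariant. If $\xi E_i=0$, then $E_i\subset S$ trivially. Otherwise \eqref{eq:cross} applies with $C=C'=Gx_i$, and again $E_i\subset S$. If two subspaces $C,C'\subset S$ satisfy $\sprod{C,\xi C'}\ne0$, then \eqref{eq:cross} shows that $C+C'\subset S$. We merge such pairs among the $E_i$ for as long as possible. This produces $\xi$-invariant subspaces $C_1,\dots,C_k\subset S$ with sum $E$, such that $\xi C_l\perp C_j$ for $j\ne l$.

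Summing over an orthonormal basis of $C_j$ gives $\xi\Pi_{C_j}\in\frm$. This matrix equals $\Pi_{C_j}\xi$, so it agrees with $\xi$ on $C_j$, and vanishes on $E^\perp$ and on $C_l$ for $l\neq j$. Hence $\xi\Pi_E=\sum_j\xi\Pi_{C_j}\in\frm$.
\end{proof}

\begin{theorem}[Plain SGD does not break a continuous symmetry]\label{thm:sgd}
Train the network \eqref{eq:dense} by plain SGD with random augmentation. Assume that $\lambda>0$, and that the step sizes have a density supported in $(0,1/\lambda]$. Then every compactly supported stationary measure is $G$-invariant, and a single run learns equivariance.
\end{theorem}
\begin{proof}
Let $\mu$ be ergodic with compact support. Let $J$ be the set of indices that are active with positive $\mu$-probability, and define $E$ as in Lemma \ref{lem:lie}. A sample $(x,y)$ contributes a matrix $dx^\top$ to the gradient in $W$, and $d=0$ if its index is inactive. So for $\mu$-almost every $\theta$, one step multiplies $W\Pi_{E^\perp}$ by $1-\gamma\lambda\in[0,1)$. The mean of $|W\Pi_{E^\perp}|$ is unchanged by a step, so $W\Pi_{E^\perp}=0$ holds $\mu$-almost surely.

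Consequently, $\mu$-almost every $\theta_0$ lies in $\calB_\mu$ and starts a run along which $W\Pi_{E^\perp}=0$ almost surely. Fix such a $\theta_0$. By analyticity, $W\Pi_{E^\perp}=0$ at $\Psi_w(\omega)$ for all $w$ and all $\omega$.

For $i\in J$, the set where $i$ is active is open and has positive $\mu$-measure. Since $\theta_0\in\calB_\mu$, it meets the image of $\Psi_{w_i}$ for some word $w_i$. Let $w$ be the concatenation of a maximal word and all the $w_i$. Setting the step sizes outside one block to zero shows that $w$ is maximal, and that each $i\in J$ is active somewhere on the image of $\Psi_w$. By analyticity, there is an open set $\Omega'\subset\Omega_w^*$ of full measure on whose image all $i\in J$ are active.

Let $M\subset\Psi_w(\Omega')$ be a plaque. The matrices $B$ for which the vector field $\theta\mapsto WB$ is tangent to $M$ form a Lie algebra, because brackets of tangent fields are tangent. By Lemmas \ref{lem:shear} and \ref{lem:lie}, it contains $\xi\Pi_E$. Since $E$ is $G$-invariant, we have on $M$ that
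\[
\xi\theta=-W\xi=-W\Pi_E\xi=-W\xi\Pi_E\in T_\theta M .
\]
Theorem \ref{thm:crit}, with $\calO$ the set of linear functions, shows that $\mu$ is $G$-invariant. The same follows for mixtures. Finally, $\Phi_\theta(gx)=\Phi_{g^{-1}\theta}(x)$, so Lemma \ref{lem:path} applies.
\end{proof}

\begin{corollary}[An unconditional guarantee for $\tanh$ classifiers]\label{cor:tanh}
Consider a fully connected $\tanh$ network with biases and at least one hidden layer. Train it with the softmax cross-entropy loss as in Theorem \ref{thm:sgd}. For every finite dataset and every initialization, almost surely
\[
\sup_{g\in G,\,x\in K}\big|\overline\Phi_T(gx)-\overline\Phi_T(x)\big|\to0\qquad\text{for all compact }K\subset X.
\]
\end{corollary}
\begin{proof}
We show that every run is bounded. The training inputs, $\tanh$, $\tanh'$ and the gradient of the loss in the logits are all bounded. So the gradient of $\ell_z$ with respect to one layer is bounded in terms of the norms of the later layers alone. If it is bounded by $C$ along the run, the weights and biases $A_t$ of that layer satisfy
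\[
|A_{t+1}|\le(1-\gamma_t\lambda)|A_t|+\gamma_tC\le\max(|A_t|,C/\lambda).
\]
Induction from the last layer to the first finishes the proof.
\end{proof}

\begin{remark}
It matters that we average predictions. By Theorem \ref{thm:sgd}, the averaged weights $\overline W_T=T^{-1}\sum_{t<T}W_t$ of a bounded run satisfy $\overline W_T(g-I)\to0$. If the only invariant input direction is the bias coordinate, the network with averaged weights therefore becomes constant. For connected groups, weight averaging over very long windows thus behaves quite differently from the local regime of \cite{HFG}.
\end{remark}

\subsection{Stochastic gradient descent with momentum}
We now return to an arbitrary architecture. Throughout this subsection, $\beta\in(0,1)$ and the distribution of the cycle length has unbounded support.

We first write a cycle as a composition of Hamiltonian flows. For functions of $(q,p)\in\Theta\times\Theta$, let
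\[
D_ba=\{a,b\}=\sprod{\nabla_qa,\nabla_pb}-\sprod{\nabla_pa,\nabla_qb}.
\]
This is the derivative of $a$ along the flow $\dot q=\nabla_pb$, $\dot p=-\nabla_qb$. For a function $h$ on $\Theta$ and $u\in\R$, put $h^u(q,p)=h(q+up)$. We identify $h$ with $h^0$. In \eqref{eq:hb}, substitute
\[
\tau_t=\beta+\dots+\beta^t,\qquad p_t=\beta^{-t}m^t,\qquad q_t=\theta^t-\tau_tp_t,\qquad s_t=\beta^{-t-1}\gamma_t,
\]
where $\tau_0=0$. Then $(q_0,p_0)=(\theta,0)$, and
\[
q_{t+1}=q_t+s_t\tau_t\nabla f_t(q_t+\tau_tp_t),\qquad p_{t+1}=p_t-s_t\nabla f_t(q_t+\tau_tp_t).
\]
This is exactly the flow of $f_t^{\tau_t}$ for time $s_t$, since that flow conserves $q+\tau_tp$. Moreover, $h(\theta^n)=h^{\tau_n}(q_n,p_n)$. For $h$ analytic near $\theta$, it follows that
\begin{equation}\label{eq:taylor}
\partial_{s_0}^{k_0}\cdots\partial_{s_{n-1}}^{k_{n-1}}\,h(\theta^n)\Big|_{s=0}
=\Big(D_{f_0^{\tau_0}}^{k_0}\cdots D_{f_{n-1}^{\tau_{n-1}}}^{k_{n-1}}\,h^{\tau_n}\Big)(\theta,0).
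\end{equation}

Let $\calF$ be the span of the $f_z$ over all admissible $z$. For $f_1,\dots,f_k\in\calF$, consider
\begin{equation}\label{eq:poly}
(u_1,\dots,u_k,u)\longmapsto\big(D_{f_1^{u_1}}\cdots D_{f_k^{u_k}}\,h^u\big)(\theta,0).
\end{equation}
This is a polynomial, because each partial derivative of $h^u$ at $(\theta,0)$ is a monomial in $u$, and likewise for the $f_i^{u_i}$. Define $\delta a=\sprod{p,\nabla_qa}$, so that $\partial_u^jh^u|_{u=0}=\delta^jh$. Up to factorials, the coefficients of \eqref{eq:poly} are
\begin{equation}\label{eq:coef}
\big(D_{\delta^{j_1}f_1}\cdots D_{\delta^{j_k}f_k}\,\delta^jh\big)(\theta,0).
\end{equation}
This suggests the observables. Let $\frh$ be the Lie algebra generated, under $\{\cdot,\cdot\}$, by all $\delta^jf$ with $f\in\calF$ and $j\geq0$. Put
\[
\calO=\{a(\cdot,0):a\in\frh\}.
\]

\begin{lemma}[The observables evolve autonomously]\label{lem:obs}
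The set $\calO$ is a system of observables that contains $\calF$. Furthermore, $\delta^jh\in\frh$ for all $h\in\calO$ and $j\ge0$.
\end{lemma}
\begin{proof}
The generators are homogeneous polynomials in $p$, and so are their iterated brackets. Hence the degree zero part $a(\cdot,0)$ of any $a\in\frh$ lies in $\frh$, that is, $\calO\subset\frh$. The operator $\delta=\{\cdot,|p|^2/2\}$ is a derivation of the bracket and maps generators to generators. So it preserves $\frh$, which proves the last claim.

Clearly $\calF\subset\calO$. The map $(q,p)\mapsto(gq,gp)$ respects the bracket and $\delta$, and it preserves $\calF$ by \eqref{eq:cov}. Thus $\calO$ is closed under the action of $G$.

Let $\theta\sim\theta'$ and $h\in\calO$, and fix the batches of a cycle. Each expression \eqref{eq:coef} is the value at $\theta$ of an element of $\calO$, and so is unchanged when $\theta$ is replaced by $\theta'$. By \eqref{eq:taylor}, the analytic function $s\mapsto h(\theta^n)$ has the same Taylor series at zero for both starting points. The two functions therefore agree on $\R^n$. So each cycle preserves $\sim$, and hence so does each word.
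\end{proof}

\begin{lemma}[What can be observed can be reached]\label{lem:recip}
For every plaque $M$, every $\theta\in M$ and every $h\in\calO$, we have $\nabla h(\theta)\in T_\theta M$.
\end{lemma}
\begin{proof}
Let $\varphi$ be analytic near $\theta$ and vanish on $M$. The gradients of such functions span the normal space, so it suffices to prove $\sprod{\nabla\varphi(\theta),\nabla h(\theta)}=0$.

Fix admissible samples $z_1,\dots,z_k$. Let $Q$ be the polynomial \eqref{eq:poly} formed from $f_{z_1},\dots,f_{z_k}$, with $\varphi$ in place of $h$. Take integers $0\le t_1<\dots<t_k<n$, where $n$ is a possible cycle length. Consider a cycle from $\theta$ whose batch at time $t_i$ consists of copies of $z_i$. By Lemma \ref{lem:plaque}, $\varphi(\theta^n)=0$ for all small step sizes. Differentiating once in each $s_{t_i}$ and using \eqref{eq:taylor}, we get
\[
Q(\tau_{t_1},\dots,\tau_{t_k},\tau_n)=0 .
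\]
The numbers $\tau_t$ are distinct, because $\beta>0$. For fixed $t_1,\dots,t_k$ there are infinitely many choices of $n$, so the identity holds for every value of the last variable. For fixed $t_1,\dots,t_{k-1}$ there are then infinitely many choices of $t_k$. Continuing in this way, we find $Q=0$.

Reading off the coefficients \eqref{eq:coef} with $j=0$ gives $(D_{a_1}\cdots D_{a_k}\varphi)(\theta,0)=0$ for all generators $a_1,\dots,a_k$ of $\frh$. By the Jacobi identity, each $D_a$ with $a\in\frh$ is a linear combination of such products. By Lemma \ref{lem:obs}, we may take $a=\delta h$. Then
\[
0=\{\varphi,\delta h\}(\theta,0)=\sprod{\nabla\varphi(\theta),\nabla h(\theta)}.\qedhere
\]
\end{proof}

To pass from losses to predictions, we need a weak condition on the labels. We call them \emph{separating} if two outputs $y',y''$ must be equal whenever $\ell(y',y)-\ell(y'',y)$ is the same for all transformed labels $y=gy_i$. For the squared loss, this holds if the transformed labels affinely span $Y$. For the cross-entropy loss on probability vectors, it holds if every class occurs in the dataset.

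\begin{theorem}[Main theorem: one run suffices for every architecture]\label{thm:main}
Let Assumptions \ref{ass:sym}--\ref{ass:conn} hold. Train as in Definition \ref{def:run}, with any $\lambda\geq0$, any $\beta\in(0,1)$, and a cycle length of unbounded support.
\begin{enumerate}[(i)]
\item Let $\theta$ be drawn from a compactly supported stationary measure. For all admissible $z_1,\dots,z_k$, the distribution of $(f_{gz_1}(\theta),\dots,f_{gz_k}(\theta))$ does not depend on $g\in G$.
\item If jitter is used and the labels are separating, then a single run learns equivariance.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:obs} and \ref{lem:recip}, condition \eqref{eq:crit} holds for every $\theta_0$ and every maximal word, with $\Omega'=\Omega_w^*$. Theorem \ref{thm:crit} and the ergodic decomposition give $\mu(\psi\circ g)=\mu(\psi)$ for all compactly supported stationary $\mu$ and all $\calO$-determined $\psi$. Since $\calF\subset\calO$, this proves (i).

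With jitter, $(x,gy_i)$ is admissible for every $x\in X$. So $\theta\sim\theta'$ implies
\[
\ell(\Phi_\theta(x),y)-\ell(\Phi_{\theta'}(x),y)=\tfrac\lambda2\big(|\theta'|^2-|\theta|^2\big)
\]
for all $x\in X$ and all transformed labels $y$. As the labels are separating, $\Phi_\theta=\Phi_{\theta'}$. Hence $\theta\mapsto\Phi_\theta(x)$ is $\calO$-determined for every $x$, and
\[
\int\Phi_\theta(gx)\,\dd\mu=g\int\Phi_{g^{-1}\theta}(x)\,\dd\mu=g\int\Phi_\theta(x)\,\dd\mu .
\]
Lemma \ref{lem:path} gives (ii).
\end{proof}

The jitter may be supported in an arbitrarily small ball. The conclusion still holds on all of $X$.

\begin{remark}
If $G$ is disconnected, Theorems \ref{thm:sgd} and \ref{thm:main} apply to its identity component $G^\circ$. Indeed, augmenting by $G$ is the same as augmenting by $G^\circ$ after transforming the dataset by all coset representatives. Averaging the checkpoint ensemble over these finitely many representatives then gives equivariance under $G$ in the limit. For $\mathrm{O}(3)$, this takes two evaluations of the ensemble.
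\end{remark}

\subsection{Finite runs}
We next bound the time that is needed near a minimum that breaks the symmetry. The proof combines the projection used in \cite{Kat,LWA} with the Poisson equation method \cite{MST}. We use plain SGD with a \emph{constant} step size $\gamma$ and no jitter. The architecture is arbitrary.

Let $R=\E f_z$ be the augmented risk, $\theta_*$ a critical point of $R$, and $O=G\theta_*$ its orbit. We call $\theta_*$ \emph{non-degenerate} if the following two conditions hold.
\begin{enumerate}[(a)]
\item The Hessian $\nabla^2R(\theta_*)$ is positive definite on $(T_{\theta_*}O)^\perp$.
\item If $\xi\in\frg$ and $\xi\theta_*\ne0$, then $\sprod{\nabla f_z(\theta_*),\xi\theta_*}\neq0$ for some admissible $z$.
\end{enumerate}
By \eqref{eq:cov}, condition (b) says that each infinitesimal symmetry that moves $\theta_*$ changes the loss of some sample. So the failure of equivariance itself supplies the noise along the orbit.

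\begin{proposition}[Approximate equivariance of finite runs]\label{prop:rate}
Let $\theta_*$ be non-degenerate. There are a neighborhood $\mathcal U_0$ of $O$ and constants $c,C>0$ with the following property. If $\theta_0\in \mathcal U_0$, $\gamma\le c$ and $\gamma^{-2}\le T\le e^{c/\gamma}$, there is an event $\mathcal E$ of probability at least $1-Ce^{-c/\gamma}$ such that, for every $x\in X$,
\[
\E\bigg[\mathbf 1_{\mathcal E}\,\Big|\overline\Phi_T(x)-\int_Gg\,\Phi_{\theta_*}(g^{-1}x)\,\dd g\Big|\bigg]\le C_x\Big(\sqrt\gamma+\frac1{\gamma\sqrt T}\Big).
\]
The constant $C_x$ does not depend on $\theta_0$, $\gamma$ or $T$.
\end{proposition}

The integral is an exactly equivariant function of $x$. Accuracy $\epsilon$ is thus reached with $\gamma$ of order $\epsilon^2$ and $T$ of order $\epsilon^{-6}$.

\begin{proof}
Write $\widehat\nabla$ for the mini-batch gradient, whose mean is $\nabla R$, and put $V=R-R(\theta_*)$. By (a), the functions $V$, $|\nabla R|^2$ and $\dist(\cdot,O)^2$ are comparable on a small closed tube around $O$. Choose $\alpha>0$ so that the part $\mathcal U$ of the tube where $V<\alpha$ stays away from its boundary. Let $\mathcal U_0$ be the part where $V<\alpha/2$. For small $\gamma$, a step from $\mathcal U$ stays in the tube. Let $\nu$ be the exit time from $\mathcal U$, and let $\mathcal E=\{\nu>T\}$.

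\emph{The run stays near the orbit.} For $\theta_t\in \mathcal U$, Taylor's formula gives
\[
V(\theta_{t+1})\le V(\theta_t)-\gamma\sprod{\nabla R,\widehat\nabla}+C\gamma^2 .
\]
The inner product has conditional mean $|\nabla R|^2\ge c_1V$, and modulus at most $C|\nabla R|$. Taking expectations and iterating gives $\E[V(\theta_t)\mathbf 1_{t<\nu}]\le(1-c_1\gamma)^t\alpha+C\gamma$. Since $T\geq\gamma^{-2}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:dist}
\frac1T\sum_{t<T}\E\big[\dist(\theta_t,O)\mathbf 1_{t<\nu}\big]\le C\sqrt\gamma .
\end{equation}
For a small constant $a>0$ and $\theta_t\in\mathcal U$, Hoeffding's lemma gives
\[
\E\big[e^{aV(\theta_{t+1})/\gamma}\mid\theta_t\big]\le e^{aV(\theta_t)/\gamma-ac_1V(\theta_t)/2+Ca\gamma}\le e^{aV(\theta_t)/\gamma}+C'.
\]
For the second inequality, distinguish whether or not $V(\theta_t)\ge2C\gamma/c_1$. Stopping at $\nu$, we get $\mathbb P(\nu\le T)\le e^{-a\alpha/\gamma}(e^{a\alpha/(2\gamma)}+C'T)$. This gives the stated probability when $c\le a\alpha/2$.

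\emph{The motion along the orbit is elliptic.} Let $\Lambda(\theta)\in O$ be the limit of the gradient flow of $R$ started at $\theta$. Near a compact, normally attracting manifold of equilibria of a smooth vector field, this limit map is smooth \cite{Fen}. We take the tube small enough for this. The map $\Lambda$ is equivariant, fixes $O$ and satisfies $\dd\Lambda\,\nabla R=0$. Differentiating the last identity shows that, at points of $O$, $\dd\Lambda$ is the orthogonal projection onto the tangent space. For $\chi\in C^\infty(O)$ and $\theta\in O$, define
\[
L\chi(\theta)=\tfrac12\,\E\sprod{\widehat\nabla,\nabla^2(\chi\circ\Lambda)(\theta)\,\widehat\nabla}.
\]
This is a second order operator on $O$ that commutes with $G$ and annihilates constants. Its principal part is given by the covariance of the tangential component of $\widehat\nabla$, so it is elliptic by (b). By the maximum principle, its kernel consists of the constants. It has index zero, so its range has codimension one. Averaging over $G$ shows that every $L\chi$ has mean zero. The range therefore consists of all smooth functions of mean zero.

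\emph{Averaging.} Let $\psi$ be a coordinate of $\theta\mapsto\Phi_\theta(x)$, and let $\bar\psi=\int\psi(g\theta_*)\,\dd g$. This is the corresponding coordinate of the integral in the statement. Solve $L\chi=\psi|_O-\bar\psi$. For $t<\nu$, Taylor's formula and $\dd\Lambda\,\nabla R=0$ give
\[
\chi(\Lambda\theta_{t+1})-\chi(\Lambda\theta_t)=\gamma^2\big(\psi(\theta_t)-\bar\psi\big)+Z_t+O\big(\gamma^2\dist(\theta_t,O)+\gamma^3\big),
\]
where the $Z_t$ are martingale differences of size $O(\gamma)$. We sum over $t<\min(T,\nu)$ and divide by $\gamma^2T$. The left side telescopes and contributes $O(1/(\gamma^2T))$. The martingale contributes $O(1/(\gamma\sqrt T))$ in expectation, which dominates the previous term. The remainder contributes $O(\sqrt\gamma)$ by \eqref{eq:dist}.
\end{proof}

\section{Counterexamples}\label{sec:counter}
The ensemble theorems of \cite{NF} hold for all compact groups, and for both full and random augmentation. Neither feature carries over to a single run.

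\subsection{Disconnected groups}

\begin{proposition}[Connectedness is necessary]\label{prop:disc}
Let $G$ be a disconnected compact Lie group and $\beta\in[0,1)$. There is a task with jitter and separating labels, satisfying Assumptions \ref{ass:sym} and \ref{ass:an}, with the following property. If the step sizes are at most $(1-\beta)^2/10$, then every run from a certain non-empty open set is bounded, and the equivariance error of $\overline\Phi_T$ at a fixed input exceeds $1/2$ for all $T$.
\end{proposition}
\begin{proof}
Let $X=Y=\Theta=\R^{G/G^\circ}$, on which $G$ permutes the coordinates transitively. Take the diagonal layer $\Phi_\theta(x)_j=\sin(\theta_jx_j)$ and the loss $\frac12|y'-y|^2$. The data are $(\mathbf 1,0)$ and $(\mathbf 1,\epsilon e_1)$, the jitter is uniform on the cube of half-width $\epsilon$, and $\lambda=\epsilon$. The transformed labels affinely span $Y$. We have
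\[
\partial_jf_z(\theta)=x_j\cos(\theta_jx_j)\big(\sin(\theta_jx_j)-y_j\big)+\lambda\theta_j .
\]
As $\epsilon\to0$, this tends to $\frac12\sin2\theta_j$, uniformly for bounded $\theta$ and for all samples that can be drawn. Put $u=\theta-\pi e_1$. For small $\epsilon$, the derivative has modulus at most one when $|u_j|\le0.2$, and it has the sign of $u_j$ when $0.1\le|u_j|\le0.2$.

Start with $\|u\|_\infty<0.1$. We claim that $\|u\|_\infty\le0.2$ after every step. As long as this holds, each momentum coordinate has modulus at most $(1-\beta)/10$. While $u_j>0.1$, the gradient is positive, so each step multiplies the positive part of $m_j$ by at most $\beta$. Since the last time that $u_j\le0.1$, it can thus have increased by at most $\sum_{k\ge0}\beta^k(1-\beta)/10=0.1$. The lower bound is symmetric, and the claim follows by induction.

The input $x=\mathbf 1/2$ is fixed by $G$. At this input, the first coordinate of $\overline\Phi_T(x)$ is at least $\cos0.1$, and the others have modulus at most $0.1$. Any $g$ that moves the first coordinate gives the stated error.
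\end{proof}

Together with Theorem \ref{thm:main}, this shows that the guarantee in part (ii) of that theorem holds for all architectures and tasks if and only if $G$ is connected.

\subsection{Full augmentation}

\begin{example}[Exact group averaging keeps the symmetry broken]
Let $\SO(2)$ act on $\R^2$, and let $\Phi_\theta(x)=U\tanh(\sprod{w,x}+a)+b$ with scalars $U,a,b$. Give the origin the label $-1$ and $e_1$ the label $+1$. With the logistic loss, the fully augmented risk is
\[
R(\theta)=\tfrac12\log\big(1+e^{\Phi_\theta(0)}\big)+\tfrac12\int_G\log\big(1+e^{-\Phi_\theta(ge_1)}\big)\,\dd g+\tfrac\lambda2|\theta|^2 .
\]
An invariant network of this form is constant, and so has $R\ge\log2$.

Take $a=-1$, $b=-U\tanh a$ and $|w|$ large. Without weight decay, the risk equals $\log 2$ at $U=0$, and its derivative in $U$ there is close to $-\frac14\tanh1$. So for small $\lambda>0$, the open set $\{R<\log2\}$ is non-empty. Start gradient descent on $R$ in this set, with sufficiently small step sizes. Since $R$ is analytic and coercive, the iterates decrease $R$ and converge to a single point \cite{AMA}. The checkpoint ensemble then converges to one network, which is not invariant. With random augmentation on the same task, it becomes invariant by Theorem \ref{thm:sgd}. The run is bounded by the argument of Corollary \ref{cor:tanh}.
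\end{example}

\section*{Conclusion}
For connected groups, the equivariance of augmented training needs neither independent runs nor a symmetric initialization. The randomness in training moves a single trajectory along the group, and its time average becomes exactly equivariant on all inputs. We proved this for plain SGD on networks with two dense input layers, and for restarted momentum on every analytic architecture compatible with the group. It remains open whether plain SGD with a constant step size has the same property for general architectures.

\end{document}
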